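# Variance Comparison of IPA, Likelihood Ratio and Malliavin Delta Estimators in Time-Homogeneous Local Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Infinitesimal Perturbation Analysis (IPA) estimator of a call's Delta is known to have smaller variance than the Likelihood Ratio (LR) estimator when returns do not depend on the initial price. We treat the models $dS=S\nu(S)\,dW$, in which they do. For smooth positive $\nu$ with bounded derivatives in log-price and positive limits at zero and infinity, we prove a dichotomy. Either the IPA variance is at most a constant times that of the LR estimator and of every Malliavin estimator, uniformly over strikes and maturities, or for every strike the ratio of IPA to LR variance tends to infinity with the maturity. The first case occurs if and only if a weighted Hardy inequality holds and the skew is square integrable in log-price at infinity. We also find the exact long-maturity ratio of LR to IPA variance. It is at most four, with equality only in the Black–Scholes model. If $y\nu(y)$ is convex, the ratio is at least two at every maturity. In the constant elasticity of variance model with exponent in $[1/2,(2+\sqrt2)/4)$, IPA is unbiased but has infinite variance, while LR has finite variance.

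*Keywords:* Infinitesimal Perturbation Analysis, Likelihood Ratio, Malliavin Estimator, Local Volatility, Hardy Inequality

## 1. Introduction

Hedging an option requires its Delta, the derivative of its price with respect to the initial asset price, and this is often computed by simulation. There are three standard unbiased methods. Infinitesimal perturbation analysis (IPA) differentiates the simulated payoff. The likelihood ratio (LR) method multiplies the payoff by the score of the transition density [3]. Malliavin estimators replace the score by other random weights [5]. The usual advice is to prefer IPA whenever it is unbiased [4].

Cui et al. [1] gave sufficient conditions supporting this advice, together with counterexamples. Cui, Liu and Wang [2] strengthened those results with a sharp Hardy-type inequality. They showed that LR has more than four times the variance of IPA when the payoff is a deterministic function of the parameter times a fixed positive random variable. They also showed that IPA is better for vanilla and Asian calls when returns are independent of the initial price, under mild regularity conditions. They left two questions open: finding necessary and sufficient conditions, and comparing IPA with Malliavin estimators.

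Their independence assumption excludes every local volatility model with a skew. Without it, the derivative of the path is no longer a function of the terminal price, and the comparison is no longer an inequality for a single density. LR Deltas are known to be noisy at short maturities [7], and pathwise gradients have been observed to explode in chaotic systems [8]. We know of no earlier criterion that decides the comparison from the volatility function.

We address both questions for driftless, time-homogeneous local volatility models whose volatility flattens in both wings. Theorem 1 gives a necessary and sufficient condition for IPA to be never worse than LR by more than a constant factor. It also gives the exact variance ratio at long maturities. The condition can fail in models arbitrarily close to Black–Scholes, and an explicit Malliavin estimator then beats IPA by an unbounded factor. We also obtain a sharp comparison at finite maturities, and show that the usual advice fails in the constant elasticity of variance (CEV) model for every exponent in $[1/2,1)$. As in [2], the estimators are compared without control variates.

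Section 2 states the main theorem, Section 3 treats particular volatility shapes, and Section 4 concludes. Proofs are in the Appendix.

## 2. General Results

Let the forward price follow
$$dS_t=\sigma(S_t)\,dW_t,\qquad S_0=x>0,\qquad \sigma(y)=y\nu(y).$$
We write $\mathbb E_y$ when the initial price is $y$, and $\mathbb E=\mathbb E_x$.

**Assumption 1.** The function $\xi\mapsto\nu(e^\xi)$ is positive and smooth, each of its derivatives is bounded, and it has finite positive limits $\nu_0$ at $-\infty$ and $\nu_\infty$ at $+\infty$.

By Itô's formula, the path derivative $J_t=\partial S_t/\partial x$ is
$$J_t=\exp\Big(\int_0^t\sigma'(S)\,dW-\frac12\int_0^t\sigma'(S)^2ds\Big)=\frac{\sigma(S_t)}{\sigma(x)}\exp\Big(-\frac12\int_0^t(\sigma\sigma'')(S)\,ds\Big).\tag{1}$$
Let $f_T(\cdot\,;x)$ be the density of $S_T$, and let $s_T=\partial_x\log f_T(y;x)|_{y=S_T}$. Let $\mathcal H$ be the class of nonnegative, nondecreasing, convex functions of polynomial growth on $(0,\infty)$. For $Y=h(S_T)$ with $h\in\mathcal H$, the unbiased estimators and their second moments are
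$$I_Y=h'(S_T)J_T,\qquad L_Y=Ys_T,\qquad v_1=\mathbb E[I_Y^2],\qquad v_2=\mathbb E[L_Y^2].$$

A *Malliavin estimator* is $Y\pi$, where $\pi\in L^2$ satisfies $\partial_x\mathbb E[g(S_T)]=\mathbb E[g(S_T)\pi]$ for all $g\in C_c^\infty(0,\infty)$. As observed in [6], $\mathbb E[\pi\mid S_T]=s_T$, so
$$\mathrm{Var}(Y\pi)\ge\mathrm{Var}(L_Y).\tag{2}$$
For $T\ge1$, one example is the Bismut–Elworthy–Li weight $\pi_1=\int_0^1J_t\,\sigma(S_t)^{-1}dW_t$; see [5].

We first need a lower bound on the LR second moment. It requires no log-concavity of the density.

**Lemma 1.** *Let Assumption 1 hold, and put $\bar\sigma(x)=\sup_{y\le x}\sigma(y)$. For every smooth nondecreasing $F\ge0$ of polynomial growth,*
$$\mathbb E[F(S_T)s_T^2]\ge\frac{2}{\bar\sigma(x)^2}\,\partial_T\mathbb E[F(S_T)].\tag{3}$$
*Consequently, $v_2\ge2\,\mathbb E[\sigma(S_T)^2h'(S_T)^2]/\bar\sigma(x)^2$ for all $h\in\mathcal H$.*

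Two quantities govern the comparison. The first measures how random $J$ is when the price first reaches a high level. Let $\tau_u$ be the hitting time of $u$. For $\lambda>0$, $y\le u$ and $i=0,1,2$, set
$$a_i^\lambda(y,u)=\mathbb E_y\big[e^{-\lambda\tau_u}J_{\tau_u}^i;\ \tau_u<\infty\big],\qquad \rho_\lambda(y,u)=\frac{a_1^\lambda(y,u)^2}{a_0^\lambda(y,u)\,a_2^\lambda(y,u)},$$
with $\rho_\lambda=0$ if $a_2^\lambda=\infty$. The Cauchy–Schwarz inequality gives $\rho_\lambda\le1$. By the strong Markov property, $\rho_\lambda$ is multiplicative over adjacent intervals, so it is nonincreasing in $u$. Define
$$\lambda_*=\nu_\infty^2,\qquad \rho(x)=\lim_{u\to\infty}\rho_{\lambda_*}(x,u)\in[0,1].$$
This number can be computed from two linear ordinary differential equations; see (9) and (10).

The second quantity is the best constant in a weighted Hardy inequality:
$$\Lambda=\sup_{0\ne g\in C_c^\infty(0,\infty)}\frac{\int_0^\infty\big(\sigma^2\sigma'^2g^2-\frac12\sigma^4g'^2\big)\,dy}{\int_0^\infty\sigma^2g^2\,dy}.$$
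For constant $\nu$ one has $\Lambda=-\nu^2/8$. With $g^2$ a density, this is the case $n=2$ of Lemma 1 in [2].

**Theorem 1.** *Let Assumption 1 hold and fix $x>0$.*

*(i) For every $K>0$, the estimators for $Y=(S_T-K)^+$ satisfy*
$$\lim_{T\to\infty}\frac{\mathrm{Var}(L_Y)}{\mathrm{Var}(I_Y)}=4\rho(x).\tag{4}$$
*Moreover, $\rho(x)=1$ if and only if $\nu$ is constant.*

*(ii) The following statements are equivalent.*

- *(a) There is $C<\infty$ such that $\mathrm{Var}(I_Y)\le C\,\mathrm{Var}(L_Y)$ for all $T>0$ and all $h\in\mathcal H$.*
- *(b) $\rho(x)>0$.*
- *(c) The volatility satisfies*
$$\Lambda<\nu_\infty^2\qquad\text{and}\qquad\int_1^\infty y\,\nu'(y)^2\,dy<\infty.\tag{5}$$

*(iii) If (5) holds, then (a) holds with the same $C$ for every Malliavin estimator in place of $L_Y$. If (5) fails, then $\mathrm{Var}(Y\pi_1)/\mathrm{Var}(I_Y)\to0$ as $T\to\infty$ for every call.*

Thus IPA has the smaller variance for sufficiently long-dated calls if $\rho(x)>1/4$, and LR does if $\rho(x)<1/4$. The factor four found in [2] is the largest possible value of the limit (4), and any skew reduces it.

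Condition (5) does not involve $x$, so the dichotomy is a property of the model. Its second part fails for
$$\nu(e^\xi)=1+\varepsilon(1+\xi^2)^{-1/4}\sin\xi,\qquad 0<\varepsilon<1,$$
however small $\varepsilon$ is. Example 1 below shows that its first part can fail for a monotone skew.

## 3. On Particular Volatility Shapes

The next result covers finite maturities and includes Asian options. Let $0<t_1<\dots<t_m=T$, $A=\frac1m\sum_iS_{t_i}$ and $Y=h(A)$. The estimators are $I_Y=h'(A)\frac1m\sum_iJ_{t_i}$ and $L_Y=Ys_{t_1}$. For $m>1$ this LR estimator uses the joint density of the monitored prices, whereas [2] uses the density of their average.

**Proposition 1.** *Let Assumption 1 hold, let $\sigma$ be nondecreasing, and put $\kappa=\sup(-\sigma\sigma'')^+$. Then $v_2\ge2e^{-\kappa T}v_1$ for every $h\in\mathcal H$. Hence $\mathrm{Var}(L_Y)\ge\mathrm{Var}(I_Y)$ whenever $\kappa T\le\log2$. If $\sigma$ is convex, then at every maturity*
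$$\mathrm{Var}(L_Y)\ge2\,\mathrm{Var}(I_Y).$$
*The constant $2$ cannot be increased in any of these models.*

Concave $\sigma$ gives a downward skew, and here the conclusion can be reversed.

**Example 1.** Let $\alpha>0$, and take $\sigma(y)=\alpha y$ for $y\le1$ and $\sigma(y)=\alpha+y-1$ for $y\ge1$, so that $\nu_0/\nu_\infty=\alpha$. Mollify the corner with a symmetric kernel. As the width of the kernel tends to zero, for $x<1$,
$$4\rho(x)\to k(4-k)^+,\qquad k=\tfrac12\big(\alpha+\sqrt{\alpha^2+8}\big).$$
For a narrow kernel, LR is therefore better at long maturities when $\alpha>3\sqrt3-2\approx3.20$. It is better by an unbounded factor when $\alpha>7/2$.

The CEV model lies outside Assumption 1, and there the failure can occur at every maturity.

**Proposition 2.** *Let $\sigma(y)=y^\beta$ with $1/2\le\beta<1$ and absorption at zero, and let $Y=(S_T-K)^+$ with $K>0$. Set both estimators to zero on absorbed paths. Then both are unbiased, and $\mathrm{Var}(L_Y)<\infty$. Put $\beta_*=(2+\sqrt2)/4\approx0.854$.*

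*(i) If $\beta<\beta_*$, then $\mathrm{Var}(I_Y)=\infty$ for all $x,K,T>0$.*

*(ii) If $\beta\ge\beta_*$, then $\mathrm{Var}(I_Y)<\infty$, but $\mathrm{Var}(I_Y)/\mathrm{Var}(L_Y)\to\infty$ as $T\to\infty$.*

When $\sigma$ is nondecreasing, the failure in Theorem 1 has a simple remedy. It uses the representation of Delta due to Bergman, Grundy and Wiener [13].

**Proposition 3.** *Let Assumption 1 hold, let $\sigma$ be nondecreasing, and let $dS^*=(\sigma\sigma')(S^*)\,dt+\sigma(S^*)\,dW$ with $S^*_0=x$. For $Y=h(S_T)$ with $h\in\mathcal H$, the estimator $h'(S_T^*)$ is unbiased. Its variance is at most that of $I_Y$, of $L_Y$ and of every Malliavin estimator.*

## 4. Conclusion and Future Work

Under Assumption 1, two explicit conditions on the volatility decide whether IPA stays within a constant factor of the LR and Malliavin estimators, and $4\rho(x)$ is the exact long-maturity ratio of LR to IPA variance. At a fixed maturity we have only a sufficient condition for IPA to have the smaller variance, and an exact one remains open. So does the extension to time-dependent and local-stochastic volatility, since our proofs use time homogeneity and one-dimensional hitting times.

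## Appendix

Assumption 1 is in force except in the proof of Proposition 2. Positive constants $c,C$ may depend on $\sigma$, $x$ and fixed auxiliary parameters. They never depend on $T$ or $h$.

The main work is to compare $J^2$ with $S^2$. Lemma 3 does this for Laplace transforms at hitting times, and Lemmas 4 and 5 transfer the comparison to fixed maturities.

### Preliminaries

Let $z(y)=\int_1^ydu/\sigma(u)$, and regard functions of $y$ also as functions of $z\in\mathbb R$. A subscript $z$ denotes the derivative $\partial_z=\sigma\partial_y$. Put $\eta=y\nu'$, so that $\sigma'=\nu+\eta$. Both $\eta$ and $\sigma\sigma''$ tend to zero as $z\to\pm\infty$, because $\nu$ converges and its higher derivatives in log-price are bounded.

We have $dz(S)=dW-\frac12\sigma'(S)\,dt$. Let $B$ be a Brownian motion started at $z(y)$. Girsanov's theorem and (1) give
$$\mathbb E_y[J_t^ig(S_t)]=\sigma(y)^{\frac12-i}\,\mathbb E\Big[e^{-\int_0^tV_i(B)ds}(\sigma^{i-\frac12}g)(B_t)\Big],\qquad V_i=\frac{\sigma'^2}8+\frac{2i-1}4\sigma\sigma''.\tag{6}$$
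The density of $z(S_T)$ is therefore a Gaussian kernel, times a ratio of powers of $\sigma$, times a Brownian bridge expectation of $e^{-\int V_0}$. Since $V_0$ and its $z$-derivatives are bounded, this justifies the differentiations under integral signs below. It also gives
$$\Big|\sigma(x)s_T-\frac{z(S_T)-z(x)}T\Big|\le C(1+T).\tag{7}$$

We use the Karlin–McGregor theorem [9] in the following form: for $y<x$, the ratio $f_T(\cdot\,;x)/f_T(\cdot\,;y)$ is nondecreasing. In particular, $s_T$ is a nondecreasing function of $S_T$.

When proving second-moment inequalities we may take $h$ smooth. Indeed, averaging $h(ye^{\varepsilon w})$ against a smooth compactly supported density in $w$ preserves $\mathcal H$, and dominated convergence applies as $\varepsilon\downarrow0$.

Let $H=-\frac12\partial_z^2+V_2$ on $L^2(dz)$. The substitution $g\mapsto\sigma^{3/2}g$ shows that $-\Lambda$ is the bottom of the spectrum of $H$. Since $V_2$ is bounded, $e^{-H}$ is bounded from $L^2$ to $L^\infty$. Thus (6) yields
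$$\mathbb E_y[J_t^2;\ S_t\le u]\le C(u/y)^{3/2}e^{\Lambda^+t},\qquad y\le u,\ t\ge0,\tag{8}$$
where for $t\le1$ we simply use $\mathbb E_y[J_t^2]\le C$. Taking Laplace transforms and applying the strong Markov property at $\tau_u$ shows that $a_2^\lambda<\infty$ whenever $\lambda>\Lambda^+$.

The hitting-time transforms have the form
$$a_0^\lambda(y,u)=\frac{\psi(y)}{\psi(u)},\qquad a_1^\lambda(y,u)=\frac{\psi'(y)}{\psi'(u)},\qquad a_2^\lambda(y,u)=\frac{\chi(y)}{\chi(u)},\tag{9}$$
where $\psi$ and $\chi$ are positive solutions on $(0,\infty)$ of
$$\tfrac12\sigma^2\psi''=\lambda\psi,\qquad \tfrac12\sigma^2\chi''+2\sigma\sigma'\chi'+\sigma'^2\chi=\lambda\chi.\tag{10}$$
The first formula is classical, with $\psi$ increasing, convex and $\psi(0+)=0$. The second holds because $e^{-\lambda t}\psi'(S_t)$, stopped at $\tau_u$, is a bounded martingale under the measure with density process $J$. The third holds whenever $a_2^\lambda(x,u)<\infty$ for all $u>x$. It is the Feynman–Kac formula at a hitting time [14, Chapter 9], and $\phi=\sigma^{3/2}\chi$ solves $H\phi=-\lambda\phi$.

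### Proof of Lemma 1

Fix $u$ and put $G(t,y)=\mathbb P_y(S_t>u)$. We claim that
$$\frac{G_y(T,x)^2}{G(T,x)}\ge\frac{2G_t(T,x)}{\bar\sigma(x)^2}.\tag{11}$$
We may assume $G_t(T,x)>0$. Take $0<q<G_t(T,x)/G(T,x)$, and let $g=G(\varepsilon,\cdot)-e^{q\varepsilon}\mathbb 1_{(u,\infty)}$. For small $\varepsilon$,
$$\mathbb E_x[g(S_T)]=G(T+\varepsilon,x)-e^{q\varepsilon}G(T,x)>0.$$
The function $g$ is nonnegative on $(0,u]$ and nonpositive on $(u,\infty)$. For $y<x$, the Karlin–McGregor theorem therefore gives
$$\mathbb E_x[g(S_T)]\le\frac{f_T(u;x)}{f_T(u;y)}\,\mathbb E_y[g(S_T)].$$
Hence $\mathbb E_y[g(S_T)]>0$. Letting $\varepsilon\downarrow0$, we obtain $G_t(T,\cdot)\ge qG(T,\cdot)$ on $(0,x]$.

By the backward equation, $G_{yy}\ge2qG/\bar\sigma(x)^2$ there. Since $G_y\ge0$, the function $G_y^2-2qG^2/\bar\sigma(x)^2$ is nondecreasing on $(0,x]$. Its limit at zero is nonnegative because $G\le y/u$. Letting $q\uparrow G_t/G$ proves (11).

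By Cauchy–Schwarz, $\mathbb E[s_T^2;S_T>u]$ is at least the left side of (11). Integrating against $F'(u)\,du$ gives (3). For the last assertion, take $F=h^2$ and use $\partial_T\mathbb E[h^2(S_T)]=\mathbb E[\sigma^2(h'^2+hh'')(S_T)]$. $\square$

### Four auxiliary lemmas

For $p>1$, let $U_p(t,y)=\mathbb E_y[S_t^p]$ and $\lambda(p)=\frac12p(p-1)\nu_\infty^2$. Let $\ell_p=\psi'/\psi$ with $\lambda=\lambda(p)$. We write $U=U_2$ and $\ell=\ell_2$.

**Lemma 2.** *For $t\ge0$ and $y\le u$, as $T\to\infty$,*
$$\frac{U_p(T-t,y)}{U_p(T,y)}\to e^{-\lambda(p)t},\qquad\frac{U_p(T,y)}{U_p(T,u)}\to a_0^{\lambda(p)}(y,u),\qquad\partial_y\log U_p(T,y)\to\ell_p(y).\tag{12}$$
*For $T\ge1$,*
$$\mathbb E[S_T^ps_T^4]\le\mathbb E[S_T^p\pi_1^4]\le CU_p(T,x).\tag{13}$$
*For fixed $\mu'\in(0,\lambda_*)$, uniformly in $y\ge x$ and $0\le s<t$,*
$$U(s,y)\le Ce^{-\mu'(t-s)}U(t,y),\qquad U(t,y)\le C\,\mathbb E_y[S_t^2;S_t>y].\tag{14}$$

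*Proof.* We have $\partial_tU_p=\frac12p(p-1)\mathbb E_y[\nu(S_t)^2S_t^p]$, so $U_p$ increases in $t$ and $U_p\ge y^pe^{ct}$. Prices below a fixed level contribute a bounded amount to this expectation. Therefore $\partial_t\log U_p\to\lambda(p)$, uniformly for $y$ bounded away from zero. This gives the first statements in (12) and (14).

Next,
$$U_p(T,y)=\mathbb E_y[U_p(T-\tau_u,u);\ \tau_u\le T]+O(u^p),$$
so the second limit in (12) follows by bounded convergence. The third follows from the second, because $U_p$ is convex in $y$.

For (13), note that $U_p$ increases in $y$ and $0\le\partial_y^2U_p=2\partial_tU_p/\sigma^2\le CU_p/y^2$. Convexity also gives $\partial_yU_p(t,y/2)\le2U_p(t,y)/y$. Together these imply $y\,\partial_yU_p\le NU_p$ for a constant $N$. Hence
$$\mathbb E[S_T^p\pi_1^4]=\mathbb E[U_p(T-1,S_1)\pi_1^4]\le U_p(T,x)\,\mathbb E\big[\max(1,S_1/x)^N\pi_1^4\big].$$
The last expectation is finite, since the integrand of $\pi_1$ is bounded by (1). The first inequality in (13) is conditional Jensen.

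The second statement in (14) is immediate if $U(t,y)\ge2y^2$. Otherwise $t\le C$, and then $\mathbb P_y(S_t>y)\ge\mathbb P(W_t>\|\sigma'\|_\infty t)\ge c$. $\square$

**Lemma 3.** *(i) If $\rho(x)>0$, then (5) holds. Also, $\rho(x)=1$ if and only if $\nu$ is constant.*

*(ii) Suppose (5) holds, and fix $\mu\in(\Lambda^+,\lambda_*)$. Then*
$$R_\lambda(y,u):=\frac{y^2a_2^\lambda(y,u)}{u^2a_0^\lambda(y,u)}\in[C^{-1},C]\qquad\text{for all }\lambda\ge\mu,\ x\le y\le u.$$
*As $y\to\infty$, $R_\lambda(y,u)\to1$ uniformly in $\lambda\ge\mu$ and $u\ge y$, and $y\ell(y)\to2$.*

*Proof.* **Riccati equations.** Put
$$k=\psi_z/\psi>0,\qquad b=k-2\lambda/k,\qquad D=k+2\lambda/k=\sqrt{b^2+8\lambda},\qquad\gamma=\sigma'-b.$$
By (10), $k_z=2\lambda+\sigma'k-k^2$, and so
$$b_z=D(\sigma'-b)=D\gamma.\tag{15}$$
We have $|b|\le\|\sigma'\|_\infty$, since otherwise $b$ would blow up at a finite point to the left. As $D\ge\sqrt{8\lambda}$, variation of constants in (15) shows that $b\to\nu_\infty$ and $\gamma\to0$ as $z\to\infty$. Both limits are uniform for $\lambda$ bounded away from zero. For $\lambda=\lambda_*$ we get $k=(D+b)/2\to2\nu_\infty$, which says that $y\ell(y)\to2$.

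Let $\delta=b-\nu$. Then $\gamma=\eta-\delta$, and $\nu_z=\nu\eta$ gives
$$\delta_z=(D-\nu)\gamma-\nu\delta=(D-\nu)\eta-D\delta.\tag{16}$$

When $\chi$ exists, put $j=\phi_z/\phi$, so that $j_z=2(\lambda+V_2)-j^2$. This solution has no blow-up on $\mathbb R$, which forces
$$|j|\le\sqrt{2(\lambda+\|V_2\|_\infty)},\qquad\liminf_{z\to\infty}j\ge-\tfrac12\sqrt{\nu_\infty^2+8\lambda}.\tag{17}$$
Moreover, $j$ is nondecreasing in $\lambda$, because $a_2^\lambda$ is nonincreasing in $\lambda$.

Put $M=(D+3\gamma)/2$. From (9) and $(\log\psi')_z=2\lambda/k$,
$$\rho_\lambda(y,u)=\exp\Big(-\int_{z(y)}^{z(u)}r\,dz\Big),\qquad r=\frac{4\lambda}k-k+\frac32\sigma'-j=M-j.$$
Here $r\ge0$, since $\rho_\lambda\le1$ on every interval. The identities $D_z=b\gamma$ and $\gamma_z=\sigma\sigma''-D\gamma$ give $M_z+M^2=2(\lambda+V_2)+2\gamma^2$. Subtracting the equation for $j$,
$$r_z=2\gamma^2-(M+j)\,r.\tag{18}$$

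**Part (i).** Take $\lambda=\lambda_*$ and suppose $\rho(x)>0$. Then $\chi$ exists and $r$ is integrable at $+\infty$. Since $M$ and $j$ are bounded, (18) shows that $\gamma$ is square integrable at $+\infty$. The first form of (16) gives $(\delta^2)_z\le-c\delta^2+C\gamma^2$. Hence $\delta$ and $\eta=\gamma+\delta$ are also square integrable at $+\infty$. This is the second condition in (5), because $dz=dy/(y\nu)$.

For every test function $g$,
$$\int g(H+\lambda_*)g\,dz=\frac12\int\phi^2\big((g/\phi)_z\big)^2dz\ge0,$$
so $\Lambda\le\lambda_*$. Suppose equality holds. Since $V_2$ has positive limits at $\pm\infty$, the negative spectrum of $H$ is discrete. Thus $-\lambda_*$ is an eigenvalue with a positive eigenfunction $\phi_0\in L^2$.

Optional stopping and Fatou's lemma give $\phi(y)/\phi(u)\le\phi_0(y)/\phi_0(u)$ for $y<u$. The Wronskian of $\phi$ and $\phi_0$ is constant. By (17), which also applies to $\phi_0$, it is bounded in absolute value by $C\phi\phi_0$, and this is integrable at $-\infty$. So the Wronskian vanishes, and $\int\sigma^2\chi^2dy=\int\phi^2dz<\infty$.

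On the other hand, $\rho(x)>0$, (9) and $\psi\le y\psi'$ give
$$\chi\ge c\,\psi'^2/\psi\ge c\,\psi'(x)/y\qquad(y\ge x).$$
This is a contradiction, so $\Lambda<\lambda_*$.

If $\rho(x)=1$, then $r=0$ on $[z(x),\infty)$. By (18), $e^{Cz}r$ is nondecreasing, so $r\equiv0$ and then $\gamma\equiv0$. By (15), $\sigma'=b$ is constant, and hence so is $\nu$. Conversely, if $\nu$ is constant, then $J_{\tau_u}=u/x$ and $\rho(x)=1$.

**Part (ii).** All bounds below are uniform in $\lambda\ge\mu$. We have $c\sqrt\lambda\le D\le C\sqrt\lambda$, so the second form of (16) gives $(\delta^2)_z\le\sqrt\lambda(-c\delta^2+C\eta^2)$. Integrating,
$$\int_z^\infty\delta^2\le C\Big(\delta(z)^2+\int_z^\infty\eta^2\Big).$$
Thus $\Gamma(z):=\sup_{\lambda\ge\mu}\int_z^\infty\gamma^2$ is finite and tends to zero as $z\to\infty$.

Fix $\mu_0\in(\Lambda^+,\mu)$. By the monotonicity of $j$ in $\lambda$ and (17) at $\mu_0$,
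$$M+j\ge\tfrac12\sqrt{\nu_\infty^2+8\lambda}-\tfrac12\sqrt{\nu_\infty^2+8\mu_0}-o(1)\qquad(z\to\infty).$$
Hence $M+j\ge c\sqrt\lambda$ for all $z\ge z_1$, with $z_1$ independent of $\lambda$. For large $\lambda$ the same bound holds on all of $\mathbb R$, since $j$ at $\mu_0$ is bounded. Also $r\le C\sqrt\lambda$ everywhere.

On a half-line where $M+j\ge c\sqrt\lambda$, (18) gives, for $z'\le z$,
$$c\sqrt\lambda\int_z^\infty r\le r(z)+2\Gamma(z),\qquad r(z)\le C\sqrt\lambda\,e^{-c\sqrt\mu(z-z')}+2\Gamma(z').$$
For bounded $\lambda$, the integral of $r$ between $z(x)$ and $z_1$ is bounded. It follows that $\int_{z(y)}^\infty r$ is uniformly bounded for $y\ge x$, and that it tends to zero uniformly as $y\to\infty$.

Finally, by (9),
$$R_\lambda(y,u)=\Big(\frac{k(y)\nu(u)}{k(u)\nu(y)}\Big)^2\frac1{\rho_\lambda(y,u)}.$$
As a function of $b$, $\log k$ has derivative $1/D\le C$. The first factor is therefore uniformly bounded above and below, and it tends uniformly to one. $\square$

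**Lemma 4.** *Let $F,\tilde F$ be bounded, continuous, strictly increasing and log-concave on $[0,\infty)$, with $F(0)=\tilde F(0)=0$. Suppose that*
$$C^{-1}\le\frac{\int e^{-st}d\tilde F(t)}{\int e^{-st}dF(t)}\le C\qquad\text{for all }s>0.$$
*Then $\omega^{-1}F\le\tilde F\le\omega F$, where $\omega$ depends only on $C$, and $\omega\to1$ as $C\downarrow1$.*

*Proof.* By symmetry it suffices to prove the upper bound. Fix $T>0$, and let $s>0$ be a supergradient of $\log F$ at $T$. Put $g=e^{-st}F$ and $\tilde g=e^{-st}\tilde F$, extended by zero to $t<0$. Then $g$ is maximal at $T$, so
$$\tilde F(T)/F(T)\le\max\tilde g/\max g.$$
The moment generating functions of $g$ and $\tilde g$ have the same domain and agree within the factor $C$. Apply a common affine change of $t$ and a common multiplier so that $\int\tilde g=1=\max\tilde g=\tilde g(0)$.

If $\tilde g(t)=e^{-w}$, log-concavity gives $1\ge|t|(1-e^{-w})/w\ge|t|/(1+w)$. Thus $\tilde g(t)\le e^{1-|t|}$. Consequently $\int\cosh(t/2)\,g\le8C$, while $\int g\ge1/C$. Choose $N$ with $\cosh(N/2)=16C^2$. Then $g$ has mass at least $1/(2C)$ in $[-N,N]$, so $\max g\ge1/(4CN)$. This proves that $\omega$ exists.

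For the last claim, suppose that there are normalized pairs with $C_n\to1$ and $\max g_n\le1-2\varepsilon$. Along a subsequence, $\tilde g_n$ converges weak-star in $L^\infty$ to a density $g_\infty$. The moment generating functions of both $\tilde g_n$ and $g_n$ converge on $(-1,1)$ to that of $g_\infty$. Hence $g_n\,dt\to g_\infty\,dt$ weakly, and $g_\infty\le1-2\varepsilon$ almost everywhere.

The set $\{\tilde g_n\ge1-\varepsilon\}$ is an interval containing zero. Log-concavity bounds $\int\tilde g_n$ by $1+1/\varepsilon$ times its length, so the length is at least $\varepsilon/(1+\varepsilon)$. Therefore $g_\infty\ge1-\varepsilon$ on some interval, a contradiction. $\square$

**Lemma 5.** *Suppose (5) holds. Then, with $C$ independent of $K$,*
$$\mathbb E[J_T^2;S_T>K]\le C\,\mathbb E[S_T^2;S_T>K]\qquad(T>0,\ K\ge0).\tag{19}$$
*Moreover, there are $\varepsilon_y\to0$ as $y\to\infty$ such that*
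$$\mathbb E_y[J_T^2]\le(1+\varepsilon_y)\,U(T,y)/y^2\qquad(T\ge0).\tag{20}$$

*Proof.* Fix $\Lambda^+<\mu<\mu'<\lambda_*$ and $x\le y\le K$. Let $u_n=2^nK$ and $\theta_n=\tau_{u_n}$ for $n\ge0$. Define
$$F_n(t)=(u_n/y)^2\,\mathbb E_y[e^{-\mu\theta_n};\theta_n\le t],\qquad\tilde F_n(t)=\mathbb E_y[e^{-\mu\theta_n}J_{\theta_n}^2;\theta_n\le t],$$
and put $G=\sum_nF_n$ and $\tilde G=\sum_n\tilde F_n$.

**Step 1: $G$ and $\tilde G$ are comparable.** If $u_n=y$, then $F_n=\tilde F_n$. Otherwise, by Doob's transform, $F_n$ and $\tilde F_n$ are multiples of distribution functions of hitting times. The underlying diffusions are Brownian motions in $z$ with the bounded drifts $k-\sigma'/2$ and $j$, taken at $\lambda=\mu$.

Yamazato's theorem ([10, Theorem 1]; see also [11]) states that such a hitting time is a sum of two independent terms. One is a convergent series of independent exponential variables, and the other has a mixture of exponential laws. The first term has a log-concave law, and the second has a distribution function that is concave on $[0,\infty)$. Convolution preserves log-concavity, so $F_n$ and $\tilde F_n$ are log-concave. They are continuous and strictly increasing, because their laws are equivalent to that of a Brownian hitting time.

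The ratio of their Laplace–Stieltjes transforms at $s$ is $R_{\mu+s}(y,u_n)$. Lemmas 3 and 4 therefore give
$$\tilde G\le CG,\qquad|\tilde G-G|\le o(1)\,G\quad(y\to\infty),\tag{21}$$
uniformly in time and in $K\ge y$.

**Step 2: a bound on $G$.** By Doob's inequality,
$$N(s):=\sum_nu_n^2\,\mathbb P_K(\theta_n\le s)\le\tfrac43\,\mathbb E_K\Big[\max_{[0,s]}S^2\Big]\le\tfrac{16}3\,U(s,K).$$
Using both parts of (14), for $t>0$,
$$\sum_nu_n^2\,\mathbb E_K[e^{\mu(t-\theta_n)};\theta_n\le t]=N(t)+\mu\int_0^te^{\mu(t-s)}N(s)\,ds\le C\,\mathbb E_K[S_t^2;S_t>K].$$
The strong Markov property at $\tau_K$ now yields
$$e^{\mu T}G(T)\le Cy^{-2}\,\mathbb E_y[S_T^2;S_T>K].\tag{22}$$

**Step 3: decomposition by the running maximum.** Put
$$\tilde q_u(t)=e^{-\mu t}\mathbb E_u[J_t^2;\tau_{2u}>t],\qquad q_u(t)=e^{-\mu t}u^{-2}\mathbb E_u[S_t^2;\tau_{2u}>t].$$
Both are at most $Ce^{-(\mu-\Lambda^+)t}$, the first by (8). Splitting over the events $\{\theta_n\le T<\theta_{n+1}\}$ gives
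$$\begin{aligned}e^{-\mu T}\,\mathbb E_y[J_T^2;\tau_K\le T]&=\sum_n\int_{[0,T]}\tilde q_{u_n}(T-t)\,d\tilde F_n(t),\\ e^{-\mu T}y^{-2}\,\mathbb E_y[S_T^2;\tau_K\le T]&=\sum_n\int_{[0,T]}q_{u_n}(T-t)\,dF_n(t).\end{aligned}\tag{23}$$
The first line is at most $C\tilde G(T)$. With $y=x$, (21) and (22) prove (19) for $K\ge x$. For $K=x$ they give $\mathbb E[J_T^2]\le C\,\mathbb E[S_T^2;S_T>x]$, which also covers $K<x$.

For (20), take $K=y$. As $u\to\infty$, the processes $S/u$ and $J$ started from $u$ converge to the same geometric Brownian motion with volatility $\nu_\infty$. The convergence holds in every $L^p$, uniformly on bounded time intervals. The limit crosses the level $2$ immediately on reaching it, at a time with a continuous law. Together with the exponential bound, this shows that $q_u$ and $\tilde q_u$ converge uniformly to one continuous function $q$ that vanishes at infinity.

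The difference of the two lines in (23) is thus
$$\int_{[0,T]}q(T-t)\,d(\tilde G-G)(t)+o(1)\,G(T)\qquad(y\to\infty).$$
Approximate $q$ uniformly on $[0,\infty)$ by a smooth function with bounded support, integrate by parts, and apply (21). The difference is then $o(1)\,G(T)$, uniformly in $T$. Now (22) gives (20). $\square$

### Proof of Theorem 1

In Steps 1 and 2, let $Y=(S_T-K)^+$ with $K$ fixed.

**Step 1: the LR second moment.** Let $Q_p$ be the probability measure with density $S_T^p/U_p(T,x)$. The proof of Lemma 2 shows that $T^{-1}\log U_p(T,x)\to\lambda(p)$. By Chernoff's bound, $T^{-1}\log S_T\to\lambda'(p)$ in $Q_p$-probability. By (12) and (13), the $Q_p$-mean of $s_T$ tends to $\ell_p(x)$, and its fourth $Q_p$-moment is bounded.

Take $p>2$ and $\lambda'(2)<d<\lambda'(p)$. Then $Q_p(S_T>e^{dT})\to1$. Since $s_T$ is a nondecreasing function of $S_T$, its value at $S_T=e^{dT}$ is at most
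$$\mathbb E^{Q_p}[s_T\mid S_T>e^{dT}]=\ell_p(x)+o(1).$$
Since $Q_2(S_T\le e^{dT})\to1$, we obtain $Q_2(s_T>\ell_p(x)+\varepsilon)\to0$ for every $\varepsilon>0$. Taking $1<p<2$ gives the matching lower bound.

The function $p\mapsto\ell_p(x)$ is continuous, because $a_0^\lambda(y,u)$ is continuous in $\lambda$ and is smooth and convex in $y$. Hence $s_T\to\ell(x)$ in $Q_2$-probability. The fourth-moment bound then gives
$$\frac{v_2}{U(T,x)}=\mathbb E^{Q_2}\big[((1-K/S_T)^+)^2s_T^2\big]\to\ell(x)^2.\tag{24}$$

**Step 2: the IPA second moment.** Put $w(T,u)=\mathbb E_u[J_T^2;S_T>K]$. By Cauchy–Schwarz and $\mathbb E_u[J_T]=1$,
$$\sqrt{w(T,u)\,U(T,u)}\ge\mathbb E_u[J_T(S_T-K)^+]\ge\tfrac12\partial_uU(T,u)-K.$$
So (12) gives $\liminf_Tw(T,u)/U(T,u)\ge\ell(u)^2/4$.

For $u>x$, we have $v_1\ge\mathbb E[J_{\tau_u}^2w(T-\tau_u,u);\tau_u\le T]$. Write $a_i=a_i^{\lambda_*}(x,u)$, and note that $a_1/a_0=\ell(x)/\ell(u)$. Fatou's lemma and (12) give
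$$\liminf_{T\to\infty}\frac{v_1}{U(T,x)}\ge\frac{\ell(u)^2a_2}{4a_0}=\frac{\ell(x)^2}{4\rho_{\lambda_*}(x,u)}.\tag{25}$$

If $\rho(x)>0$, then (5) holds by Lemma 3. By (20) and (8), for large $u$,
$$v_1\le\frac{1+\varepsilon_u}{u^2}\,\mathbb E\big[J_{\tau_u}^2U(T-\tau_u,u);\tau_u\le T\big]+C(u/x)^{3/2}e^{\Lambda^+T}.$$
The last term is $o(U(T,x))$. Dominated convergence applies to the first term by (14), since $a_2^{\mu'}<\infty$ for $\mu'\in(\Lambda^+,\lambda_*)$. Therefore
$$\limsup_{T\to\infty}\frac{v_1}{U(T,x)}\le\frac{(1+\varepsilon_u)a_2}{u^2a_0}=\frac{(1+\varepsilon_u)\,\ell(x)^2}{u^2\ell(u)^2\rho_{\lambda_*}(x,u)}.$$
Let $u\to\infty$ here and in (25), and recall that $u\ell(u)\to2$. Whether or not $\rho(x)$ vanishes,
$$\frac{v_1}{U(T,x)}\to\frac{\ell(x)^2}{4\rho(x)}\in(0,\infty].\tag{26}$$
The call's Delta lies in $[0,1]$, while $U(T,x)\to\infty$. So (24) and (26) prove (4), and Lemma 3 completes part (i).

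**Step 3: part (ii).** Part (i) shows that (a) implies (b), and Lemma 3 shows that (b) implies (c).

Assume (c). For $h\in\mathcal H$, the nondecreasing function $h'^2$ is almost everywhere a positive mixture of the indicators $\mathbb 1_{(K,\infty)}$ with $K\ge0$. By (19) and Lemma 1,
$$v_1\le C\,\mathbb E[S_T^2h'(S_T)^2]\le Cv_2.$$
It remains to prove $v_2\le C\,\mathrm{Var}(L_Y)$. Let $\Delta\ge0$ be the common mean of the estimators. Splitting at $S_T=x$,
$$\Delta\le h'(x)+\sqrt{v_1\mathbb P(S_T>x)}\le\sqrt{v_1}\,\Big(\mathbb E[J_T^2;S_T>x]^{-1/2}+\mathbb P(S_T>x)^{1/2}\Big).$$
The bracket does not depend on $h$. It tends to zero, by (26) and because $S_T\to0$ almost surely. Hence $\Delta^2\le v_2/2$ for all $T\ge T_0$, with $T_0$ independent of $h$.

For $T\le T_0$, (7) gives $\mathbb P(s_T\le0)\ge\mathbb P(W_T\le-CT)\ge c$. Since $L_Y\le0$ on $\{s_T\le0\}$, we get $\mathrm{Var}(L_Y)\ge c\Delta^2$. In both cases $v_2\le C\,\mathrm{Var}(L_Y)$, which proves (a).

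**Step 4: part (iii).** The first claim follows from (2). If (5) fails, then $v_1/U(T,x)\to\infty$ by (26), while $\mathbb E[Y^2\pi_1^2]\le CU(T,x)$ by (13). $\square$

### Proof of Proposition 1

Let $\Phi$ be smooth on $(0,\infty)^m$, and suppose that it and its derivatives are polynomially bounded in the $y_i$ and $1/y_i$. Suppose also that all second partial derivatives $\Phi_{il}$ are nonnegative. We claim that
$$\partial_x^2\,\mathbb E[\Phi(S_{t_1},\dots,S_{t_m})]\ge e^{-\kappa T}\,\mathbb E\Big[\sum_{i,l}\Phi_{il}J_{t_i}J_{t_l}\Big].\tag{27}$$
For $m=1$, the backward equation and Itô's formula give $\sigma(x)^2\partial_x^2\mathbb E[\Phi(S_T)]=\mathbb E[(\sigma^2\Phi'')(S_T)]$. By (1),
$$J_T^2\le e^{\kappa T}\sigma(S_T)^2/\sigma(x)^2,$$
which is the pathwise form of the Bakry–Émery gradient bound [12]. This proves the case $m=1$.

For the induction step, put $t=t_m-t_{m-1}$ and $\Psi(y_1,\dots,y_{m-1})=\mathbb E_{y_{m-1}}[\Phi(y_1,\dots,y_{m-1},S_t)]$. For $i,l<m-1$ we have $\Psi_{il}=\mathbb E_{y_{m-1}}[\Phi_{il}]$ and $\Psi_{i,m-1}=\mathbb E_{y_{m-1}}[\Phi_{i,m-1}+\Phi_{im}J_t]$. The case $m=1$ gives
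$$\Psi_{m-1,m-1}\ge\mathbb E_{y_{m-1}}\big[\Phi_{m-1,m-1}+2\Phi_{m-1,m}J_t+e^{-\kappa t}\Phi_{mm}J_t^2\big].$$
All these terms are nonnegative. The induction hypothesis for $\Psi$ and the Markov property now give (27).

Take $\Phi=h(\frac1m\sum_i y_i)^2$, so that $\Phi_{il}\ge2h'^2/m^2$. The function $F(y)=\mathbb E[Y^2\mid S_{t_1}=y]$ is nondecreasing, and $\bar\sigma(x)=\sigma(x)$. By (3) at time $t_1$, the backward equation and (27),
$$v_2\ge\partial_x^2\,\mathbb E[F(S_{t_1})]\ge2e^{-\kappa T}v_1.$$
The variance statements follow by subtracting the common squared mean.

For sharpness, take a vanilla call with $K>x$, put $d=z(K)-z(x)$, and let $T\downarrow0$. By (6), conditionally on $S_T>K$, the variable $d\,(z(S_T)-z(K))/T$ converges in law to a standard exponential variable $\mathcal E$, with a uniformly bounded exponential moment. By (1) and (7), conditionally, $I_Y\to\sigma(K)/\sigma(x)$ and $L_Y\to\mathcal E\sigma(K)/\sigma(x)$ in law, with convergence of second moments. Since $\mathbb P(S_T>K)\to0$, the variance ratio tends to $\mathbb E[\mathcal E^2]=2$. $\square$

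### Details of Example 1

Here $\lambda_*=1$. The equations (10) involve only $\sigma$ and $\sigma'$, so their solutions converge as the mollification is removed. On $(0,1]$ they are $\psi=y^{k/\alpha}$ and $\chi=\psi/y^2$. On $[1,\infty)$, with $t=\sigma(y)/\alpha$, they are
$$\psi=At^2+(1-A)t^{-1},\qquad\chi=A'+(1-A')t^{-3}.$$
Matching first derivatives and using $\alpha=k-2/k$ gives $A=(k+1)/3$ and $A'=A(4-k)/k$.

If $k>4$, then $\chi$ changes sign, so $a_2^{\lambda_*}(x,u)$ is infinite for large $u$ and $\rho(x)=0$. Otherwise, by (9), $\rho(x)$ is the ratio of the values of $\chi\psi/\psi'^2$ at infinity and at $x$. This ratio is $k^2A'/(4A)=k(4-k)/4$. $\square$

### Proof of Proposition 2

Put $n=1/(2-2\beta)\ge1$. The process $Z=S^{1-\beta}/(1-\beta)$ is a Bessel process of index $-n$; write $w_0=Z_0$. On paths that survive to time $T$, its law has density $(Z_T/w_0)^{-n}e^{-n^2X/2}$ with respect to the Bessel law of index zero, where $X=\int_0^TZ_t^{-2}dt$. By (1),
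$$J_T=(Z_T/w_0)^{2n-1}e^{(2n-1)X/2}.$$

Let $\mathcal I_q$ and $\mathcal K_q$ be the modified Bessel functions. Under the law of index zero, Yor's formula [15] states that
$$\mathbb E[e^{-q^2X/2}\mid Z_T=w]=\frac{\mathcal I_q(w_0w/T)}{\mathcal I_0(w_0w/T)},\qquad q\ge0.$$
For $i=0,1,2$, put $q_i=\sqrt{n^2-i(2n-1)}$. Whenever $q_i$ is real, we obtain $\mathbb E[J_T^i;Z_T\in dw]=p_i(w)\,dw$ on $(0,\infty)$, where
$$p_i(w)=\frac wT\Big(\frac w{w_0}\Big)^{i(2n-1)-n}e^{-(w_0^2+w^2)/(2T)}\,\mathcal I_{q_i}\Big(\frac{w_0w}T\Big).\tag{28}$$

We have $q_0=n$ and $q_1=n-1$. The identities $(t^n\mathcal I_n)'=t^n\mathcal I_{n-1}$ and $(t^{1-n}\mathcal I_{n-1})'=t^{1-n}\mathcal I_n$ give
$$\partial_{w_0}p_0=\Big(\frac wT\frac{\mathcal I_{n-1}}{\mathcal I_n}-\frac{w_0}T\Big)p_0=-\partial_w\big[(w_0/w)^{2n-1}p_1\big].$$
Since $\mathcal I_{n-1}(t)/\mathcal I_n(t)\le1+2n/t$, the first equality gives $|s_T|\le C(1+(1+Z_T)/T)$. Thus $L_Y$ is unbiased with finite variance. In price coordinates, the second equality says that $\partial_xf_T$ is minus the derivative of the density of $\mathbb E[J_T;S_T\in dy]$. Integration by parts shows that $I_Y$ is unbiased.

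For $n\ge1$, we have $n^2-4n+2<0$ exactly when $n<2+\sqrt2$, that is, when $\beta<\beta_*$. In that case $v_1$ integrates a positive exponential moment of $X$ under bridges of index zero. Because $\partial_q\mathcal I_q|_{q=0}=-\mathcal K_0<0$, the quantity $(1-\mathcal I_q/\mathcal I_0)/q^2$ diverges as $q\downarrow0$. Hence $X$ has infinite mean under every such bridge, and $v_1=\infty$.

If $\beta\ge\beta_*$, then (28) shows that $v_1<\infty$. Integrating it over $[\sqrt T,2\sqrt T]$ gives $v_1\ge cT^{(3n-2-q_2)/2}$ for large $T$. The bounds $Y^2\le CZ_T^{4n}$ and $\mathcal I_n(t)\le Ct^ne^t$ give $v_2\le CT^n$ for $T\ge1$. Since $q_2^2=(n-2)^2-2$, we have $3n-2-q_2>2n$. The Delta is bounded, so part (ii) follows. $\square$

### Proof of Proposition 3

By Girsanov's theorem, $\mathbb E[g(S_T^*)]=\mathbb E[J_Tg(S_T)]$. So $h'(S_T^*)$ is unbiased, and its second moment is $v_0=\mathbb E[I_Yh'(S_T)]$. Since $\sigma\sigma'\ge0$, the comparison theorem gives $S_T^*\ge S_T$, and hence $\mathbb E[h'(S_T)^2]\le v_0$.

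The function $hh'$ is nondecreasing, with derivative at least $h'^2$ almost everywhere. Fatou's lemma, applied to difference quotients, gives
$$\mathbb E[L_Yh'(S_T)]=\partial_x\mathbb E[(hh')(S_T)]\ge v_0.$$
By Cauchy–Schwarz, $v_0^2\le v_i\,\mathbb E[h'(S_T)^2]\le v_iv_0$ for $i=1,2$. Thus $v_0\le\min(v_1,v_2)$, and (2) extends the conclusion to Malliavin estimators. $\square$
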